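\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]
{\par\noindent\textit{#1.}\ \ignorespaces}{\hfill$\square$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\jj}{\mathrm{j}}

\begin{document}
\begin{frontmatter}

\title{A Hautus Test for Switched Linear Systems with Input Delay, and the Exact Delay Margin of a Fully Actuated Switched Oscillator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the switched linear systems, with finitely many modes, dwell time $\tau_d>0$, and constant input delay $D$, that can be exponentially stabilized by a controller that sees the past of the switching signal but not its future. Stabilization is impossible if and only if some random switching signal carries a bounded, nonzero costate whose component along the input has zero conditional mean $D$ time units in advance. In every other case a linear law scheduled on past modes succeeds. The test leads to exact limits. For skew-symmetric modes within distance $\epsilon$ of a skew-symmetric average, with a common input matrix of full row rank, dimension at least two, and $\tau_d\le D/2$, stabilization can be guaranteed if and only if $\epsilon D<\pi$. An average predictor with a cosine window attains this limit, and attains it up to a fixed shift of $D$ with a single input that controls the average system. For a fully actuated planar oscillator that switches between two frequencies with beat period $T_b$, we find the delay margin for every dwell time: it is $T_b$ if $\tau_d\le T_b/2$ and jumps to $T_b+\tau_d$ otherwise. We also find the best dimension-independent delay bound for fully actuated, possibly unstable modes in a norm ball around a shifted skew-symmetric matrix, when the dwell time may be arbitrarily small.
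\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

An input that reaches a switched plant after a delay has to be chosen before the modes that it will meet are known. The state that a predictor should compute is therefore not determined by the available data. Every design for such a plant has to guess, and the basic question is how much delay, and how much difference among the modes, the best possible guess can tolerate.

\cite{KBB} use the predictor of an average system. They prove exponential stability when all modes are close to that average, with a tolerance that shrinks as the delay grows or the dwell time decreases, and they argue informally that some restriction of this type is unavoidable. \cite{KB1} average the predictor feedbacks of the individual modes, and \cite{KB2} improve both designs by using a known dwell time. These conditions are sufficient only. State-dependent switching, where the future modes can be computed, is treated in \cite{KBB2}. Without delay, necessary and sufficient conditions are known in terms of Lyapunov functions, norms, and path-dependent matrix inequalities, see \cite{BMS}, \cite{LK}, \cite{HSL}, and \cite{ADG}. If the mode differences are regarded as a norm-bounded perturbation, one can also apply $H^\infty$ dead-time compensation, \cite{Tadmor}, \cite{MZ}. This again gives sufficient conditions, since a finite set of observed modes is a much weaker opponent than a dynamic perturbation. We are not aware of a published necessary and sufficient condition for a given input delay and dwell time, or of a plant with switched dynamics whose delay margin is known as a function of the dwell time.

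This paper provides both. Theorem~\ref{thm:test} extends the stabilizability test of \cite{Hautus} to switched systems with input delay, with no assumption on the matrices. The role of an uncontrollable left eigenvector is played by a random costate that cannot be predicted over the delay horizon. Theorem~\ref{thm:pi} shows that the tolerance for fully actuated skew-symmetric (lossless) modes is exactly $\pi/D$ when $\tau_d\le D/2$, and gives an explicit law that attains it. Theorem~\ref{thm:osc} determines the complete relation among mismatch, delay, and dwell time for a fully actuated two-frequency oscillator. This relation is discontinuous in the dwell time and is not monotone in the mismatch. Both theorems have single-input versions that are exact in a limit. Theorem~\ref{thm:ball} gives a sharp dimension-independent bound for a class of fully actuated plants with unstable modes.

Several tools are borrowed. Martingales appear as multipliers of causality constraints in \cite{RW} and, for delayed information in finance, in \cite{KS}. Randomizing against an opponent with lagged information goes back to evasion games, \cite{Dubins}. We also use the act-and-wait device of \cite{Insperger}, superposition of history-dependent controllers as in \cite{ADG}, and a low-gain argument in the spirit of \cite{JQ}. Our windowed predictor is a worst-case predictor of the kind found in \cite{Tadmor} and \cite{MZ}. What is new about it is its optimality among all causal controllers.

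Section~\ref{sec2} describes the problem and two feedback laws. Section~\ref{sec3} contains the theorems and their proofs, Section~\ref{sec4} works out examples, and Section~\ref{sec5} lists what remains open.

\section{Problem Formulation and Control Design}\label{sec2}

\subsection{Switched Plant and Causal Controllers}

The plant is
\begin{equation}\label{plant}
\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),
\end{equation}
with $X\in\R^q$, $U\in\R^m$, $D>0$, and modes in a finite set $L$. The switching signal belongs to the set $\Sigma$ of right-continuous, piecewise constant maps $\sigma:[0,\infty)\to L$ whose switching instants are at least $\tau_d>0$ apart. The first switch may occur at any time, so $\Sigma$ is invariant under time shifts. We write $\Phi(t,s)$ for the transition matrix of $\dot X=A_\sigma X$, and $|\cdot|$ for the Euclidean and spectral norms.

We give $\Sigma$ the metric $\int_0^\infty e^{-t}\mathbf 1\{\sigma(t)\ne\sigma'(t)\}dt$. It is then compact, because the number of switches in a bounded interval is bounded. The matrices $\Phi(t,s)$ and $\int_{s_1}^{s_2}\Phi(t,s)B_{\sigma(s)}ds$ depend continuously on $\sigma$.

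A \emph{causal controller} assigns to each initial condition $X(0)\in\R^q$, $U|_{[-D,0]}\in L^2$ a Borel map $(t,\sigma)\mapsto U(t)$, locally square integrable in $t$, such that $U(t)$ depends only on $\sigma|_{[0,t]}$. Every well-posed measurable feedback law defines such a map, whether it is nonlinear, dynamic, time-varying, or mode-dependent. System (\ref{plant}) is \emph{stabilizable} if there are a causal controller and $\rho,\xi>0$ such that
\begin{align}
N(t)&\le\rho e^{-\xi t}N(0),\quad t\ge0,\label{stab}\\
N(t)&=|X(t)|+\Big(\int_{t-D}^t|U(\theta)|^2d\theta\Big)^{1/2},\notag
\end{align}
for all initial conditions and all $\sigma\in\Sigma$.

\subsection{Scheduled and Windowed Control Designs}

Let $\cH_t$ be the algebra of real polynomials in the occupation times $\int_0^\theta\mathbf 1\{\sigma(s)=i\}ds$, where $i\in L$ and $0\le\theta\le t$. Its elements are continuous on $\Sigma$. Let $\cU_T$ be the linear span of the inputs
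\begin{equation}\label{simple}
U(t,\sigma)=h(\sigma)\mathbf 1_{[t_1,t_2)}(t)\,v,
\end{equation}
where $0\le t_1<t_2\le T-D$, $h\in\cH_{t_1}$, and $v\in\R^m$. For $T\le D$ we set $\cU_T=\{0\}$. The first design is the \emph{scheduled law}
\begin{equation}\label{sched}
U(kT+t)=K\big(t,\sigma(kT+\cdot)\big)X(kT),\quad 0\le t<T,
\end{equation}
for $k=0,1,\ldots$, where $T\ge D$ and the columns of $K$ belong to $\cU_T$. It is linear in the state, has finitely many parameters, and is silent during the last $D$ time units of each period.

The second design applies when $B_i=B$ for all $i$ and uses no information on $\sigma$. It is the \emph{windowed predictor feedback}
\begin{align}
U(t)&=\bar KP(t),\label{law}\\
P(t)&=e^{\bar AD}X(t)\notag\\
&\quad+\int_{t-D}^t\varphi(\theta-t+D)e^{\bar A(t-\theta)}BU(\theta)d\theta,\notag
\end{align}
with a scalar window $\varphi:[0,D]\to\R$. The choice $\varphi\equiv1$ gives the average predictor feedback of \cite{KBB}.

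\section{Stabilizability and Exact Delay Margins}\label{sec3}

\subsection{Main Results}

\begin{definition}\label{def}
Consider a probability space with a filtration $(\cF_t)_{t\ge0}$, an adapted random signal $\sigma\in\Sigma$, and a right-continuous martingale $M$ in $\R^q$. The process $p(t)=\Phi(0,t)^TM(t)$ is an \emph{unpredictable costate} of (\ref{plant}) if it is bounded by a constant, $p(0)$ is not almost surely zero, and
\begin{equation}\label{unpred}
\Ex\big[B_{\sigma(t+D)}^T\,p(t+D)\,\big|\,\cF_t\big]=0,\quad t\ge0.
\end{equation}
\end{definition}

Thus $p$ follows the adjoint equation $\dot p=-A_\sigma^Tp$, up to increments of zero conditional mean.

\begin{theorem}\label{thm:test}
For any matrices $A_i,B_i$, $i\in L$, and any $D,\tau_d>0$, the following statements are equivalent.
\begin{itemize}
\item[(i)] System (\ref{plant}) is stabilizable.
\item[(ii)] System (\ref{plant}) is stabilized by a law of the form (\ref{sched}).
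\item[(iii)] System (\ref{plant}) has no unpredictable costate.
\end{itemize}
\end{theorem}

\begin{remark}
For a single mode, $\Ex[p(t)|\cF_0]=e^{-A^Tt}p(0)$ is bounded and is annihilated by $B^T$ for $t\ge D$. Hence (iii) says that $(A,B)$ has no uncontrollable eigenvalue in the closed right half-plane, which is the Hautus test. In general, the theorem supplies a certificate for either answer. A positive answer is certified by a gain $K$ that makes the transition over one period a contraction, and this is a convex condition on $K$. A negative answer is certified by one random signal, drawn independently of the control, that defeats all controllers. We do not claim a finite algorithm that decides between the two.
\end{remark}

\begin{theorem}\label{thm:pi}
Let $\bar A$ be skew-symmetric, let $\bar A+B\bar K$ be Hurwitz, and let $S_0$ solve
\[
S_0(\bar A+B\bar K)+(\bar A+B\bar K)^TS_0=-I.
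\]
Consider the systems (\ref{plant}) with
\begin{equation}\label{class}
A_i^T=-A_i,\quad |A_i-\bar A|\le\epsilon,\quad B_i=B,\quad i\in L.
\end{equation}
\begin{itemize}
\item[(a)] If $\epsilon<\nu<\pi/(D+8|S_0|)$, then all of them are stabilized, for every $\tau_d>0$, by (\ref{law}) with
\begin{equation}\label{cos}
\varphi(s)=\frac{\cos(\nu(s-D/2))}{\cos(\nu D/2)}.
\end{equation}
\item[(b)] If $q\ge2$, $\tau_d\le D/2$, and $\epsilon\ge\pi/D$, then one of them, with two modes, is not stabilizable.
\end{itemize}
In particular, if $\operatorname{rank}B=q\ge2$ and $\tau_d\le D/2$, then all systems satisfying (\ref{class}) are stabilizable if and only if $\epsilon D<\pi$.
\end{theorem}

\begin{theorem}\label{thm:osc}
Let $q=2$, $L=\{0,1\}$, $B_0=B_1=B$, and
\begin{equation}\label{osc}
A_i=\omega_iJ,\quad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad\omega_0\ne\omega_1.
\end{equation}
Let $T_b=2\pi/|\omega_1-\omega_0|$ and
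\begin{equation}\label{margin}
D^*=\begin{cases}T_b,&\tau_d\le T_b/2,\\ T_b+\tau_d,&\tau_d>T_b/2.\end{cases}
\end{equation}
\begin{itemize}
\item[(a)] If $D\ge D^*$, the system is not stabilizable, for any $B$.
\item[(b)] If $D<D^*$ and $\operatorname{rank}B=2$, it is stabilizable.
\item[(c)] If $D<D^*$ and $\operatorname{rank}B=1$, it is stabilizable whenever $|\omega_0|$ exceeds a threshold that depends only on $D$, $\tau_d$, and $T_b$.
\end{itemize}
\end{theorem}

\begin{remark}
For the fully actuated oscillator, a dwell time of at most half a beat period does not enlarge the delay margin at all, even if the controller knows it and observes the mode. Any longer dwell time is added to the margin in full. In terms of $\epsilon=|\omega_1-\omega_0|/2$, the smallest mismatch that prevents stabilization is $\pi/D$ for $\tau_d\le D/2$ and $\pi/(D-\tau_d)$ for $D/2<\tau_d<D$. It doubles as $\tau_d$ crosses $D/2$.
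\end{remark}

\begin{theorem}\label{thm:ball}
Let $a\in\R$, $r>\max\{0,-a\}$, and
\begin{equation}\label{Dar}
D_{a,r}=\int_0^\infty\frac{dy}{y^2+2ay+r^2}.
\end{equation}
Consider the systems (\ref{plant}) with $B_i=I$ and $|A_i-\bar A-aI|\le r$ for all $i$, where $\bar A$ is skew-symmetric. If $D<D_{a,r}$, each of them is stabilized by a law (\ref{law}), for every $q$ and $\tau_d$. If $D>D_{a,r}$, then for every sufficiently large $q$ and every $\tau_d\le D/q$ one of them, with $\bar A=0$, is not stabilizable.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:test}}

We first treat a finite horizon by convex duality and then let the horizon grow. Let $\cG_t$ be the $\sigma$-field on $\Sigma$ generated by $\cH_t$, or equivalently by the values $\sigma(\theta)$, $\theta<t$. Note that $\cG_0$ is trivial and that $\Phi(t,0)$ is $\cG_t$-measurable. For $U\in\cU_T$ define
\begin{align}
X_T(x,U,\sigma)&=\Phi(T,0)x\notag\\
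&\quad+\int_D^T\Phi(T,s)B_{\sigma(s)}U(s-D,\sigma)ds,\label{XT}\\
d_T(x)&=\inf_{U\in\cU_T}\max_{\sigma\in\Sigma}|X_T(x,U,\sigma)|,\notag
\end{align}
where the integral is absent for $T\le D$. The map $x\mapsto d_T(x)$ is a seminorm. The number $d_T=\max_{|x|=1}d_T(x)$ is locally bounded in $T$, as one sees by taking $U=0$.

\begin{lemma}\label{lem:test}(From test functions to conditional means.)
Let $(\cG'_t)_{t\in\mathbb Q_+}$ be a filtration in which each $\cG'_t$ is generated by an algebra $\cH'_t$ of bounded functions containing the constants. For real $t$ let $\cF_t=\bigcap_{t'>t}\cG'_{t'}$. Let $f$ be a bounded right-continuous process such that $\Ex[h\int_{s_1}^{s_2}f(s)ds]=0$ whenever $t\in\mathbb Q_+$, $h\in\cH'_t$, and $t+D\le s_1<s_2$. Then $\Ex[f(s)|\cF_t]=0$ for all real $t\ge0$ and $s\ge t+D$.
\end{lemma}
\begin{proof}
Differentiation from the right gives $\Ex[hf(s)]=0$ for $s\ge t+D$. By the monotone class theorem, $\Ex[f(s)|\cG'_t]=0$. For real $t$ and $s>t+D$, apply this at a rational point of $(t,s-D)$. The case $s=t+D$ follows by right-continuity.
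\end{proof}

\begin{lemma}\label{lem:sched}(Construction of the scheduled law.)
If $d_T<q^{-1/2}$ for some $T\ge D$, then (ii) holds.
\end{lemma}
\begin{proof}
There are $\gamma<1$ and $U_1,\ldots,U_q\in\cU_T$ such that $|X_T(e_n,U_n,\sigma)|\le\gamma q^{-1/2}$ for all $\sigma$ and all unit coordinate vectors $e_n$. With $K=[U_1\ \cdots\ U_q]$, linearity gives $|X_T(x,Kx,\sigma)|\le\gamma|x|$. Under (\ref{sched}) the input vanishes on $[kT-D,kT)$ for $k\ge1$. By shift invariance, $|X((k+1)T)|\le\gamma|X(kT)|$ for $k\ge1$. Since $K$ is bounded, $N(t)$ is at most a constant times $N(kT)$ on each period $[kT,(k+1)T]$, including the first. This yields (\ref{stab}).
\end{proof}

\begin{lemma}\label{lem:dual}(Finite-horizon costate.)
For each $T>0$ there are a probability measure on $\Sigma$ and a Borel map $y:\Sigma\to\R^q$ with $|y|\le1$ such that
\begin{equation}\label{annih}
\Ex\Big[h\int_{s_1}^{s_2}B_{\sigma(s)}^T\Phi(T,s)^Ty\,ds\Big]=0
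\end{equation}
whenever $t+D\le s_1<s_2\le T$ and $h$ is bounded and $\cG_t$-measurable. Moreover, $p_T(t)=\Ex[\Phi(T,t)^Ty\,|\,\cG_t]$ satisfies
\begin{equation}\label{pbounds}
|p_T(0)|\ge d_T,\qquad|p_T(t)|\le d_{T-t},\quad0\le t\le T,
\end{equation}
almost surely.
\end{lemma}
\begin{proof}
Take a unit vector $x_0$ with $d_T(x_0)=d_T$. This number is the distance in $C(\Sigma;\R^q)$ from $\Phi(T,0)x_0$ to the subspace $\{X_T(0,U,\cdot):U\in\cU_T\}$. By the Hahn--Banach theorem, a functional of norm at most one vanishes on that subspace and equals $d_T$ at $\Phi(T,0)x_0$. By the Riesz theorem it has the form $f\mapsto\Ex[y^Tf]$ with $|y|\le1$. Evaluating it on the inputs (\ref{simple}) gives (\ref{annih}) for $h\in\cH_t$, and the monotone class theorem extends this to bounded $\cG_t$-measurable $h$. Also $x_0^Tp_T(0)=d_T$.

Now take a unit vector $x$, an input $U\in\cU_{T-t}$, and a bounded $\cG_t$-measurable $h\ge0$. If $h'\in\cH_{t_1}$, then $h(\sigma)h'(\sigma(t+\cdot))$ is $\cG_{t+t_1}$-measurable. Hence (\ref{annih}) gives
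\begin{align*}
\Ex[h\,x^Tp_T(t)]&=\Ex\big[h\,y^TX_{T-t}(x,U,\sigma(t+\cdot))\big]\\
&\le\Ex[h]\max_{\sigma'\in\Sigma}|X_{T-t}(x,U,\sigma')|.
\end{align*}
Taking the infimum over $U$, we get $x^Tp_T(t)\le d_{T-t}$ almost surely. A countable dense set of unit vectors $x$ gives (\ref{pbounds}).
\end{proof}

\begin{lemma}\label{lem:limit}(Passage to the infinite horizon.)
If $d_T\ge q^{-1/2}$ for all $T\ge D$, then (\ref{plant}) has an unpredictable costate.
\end{lemma}
\begin{proof}
There are $C>0$ and $T_n\to\infty$, $T_n\ge D$, such that
\begin{equation}\label{records}
\sup_{t\le T_n}d_t\le Cd_{T_n}.
\end{equation}
Indeed, if $d_T$ is bounded, any sequence will do. Otherwise choose $T_n\le n$ with $d_{T_n}\ge\frac12\sup_{t\le n}d_t$. Local boundedness then forces $T_n\to\infty$.

Set $p^n(t)=p_{T_n}(t)/(Cd_{T_n})$ for $t\le T_n$, and $p^n(t)=0$ afterwards. By (\ref{pbounds}) and (\ref{records}), $p^n(t)$ lies in the closed unit ball $\mathbb B$, and $p^n(0)$ is a constant vector of norm at least $1/C$. The laws of $(\sigma,(p^n(t))_{t\in\mathbb Q_+})$ on the compact metric space $\Sigma\times\mathbb B^{\mathbb Q_+}$ converge weakly along a subsequence. We work with the limit law, denote the coordinates by $\sigma$ and $\hat p(t)$, and put $\hat M(t)=\Phi(t,0)^T\hat p(t)$.

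For rational $t$, let $\cH'_t$ be the algebra generated by $\cH_t$ and the components of $\hat p(\theta)$ for rational $\theta\le t$. Let $\cG'_t$ be the $\sigma$-field that it generates. For rational $t\le t'$ and $h\in\cH'_t$ we have
\begin{align}
&\Ex\big[h\,(\hat M(t')-\hat M(t))\big]=0,\label{lim1}\\
&\Ex\Big[h\int_{s_1}^{s_2}B_{\sigma(s)}^T\Phi(0,s)^Tds\,\hat M(t')\Big]=0,\label{lim2}
\end{align}
where $t+D\le s_1<s_2\le t'$ in (\ref{lim2}). To see this, note that under the $n$th law, with $T_n\ge t'$, the variable $h$ is $\cG_t$-measurable and $\hat M(\cdot)$ is a constant multiple of $\Ex[\Phi(T_n,0)^Ty|\cG_\cdot]$. Both identities then follow from the tower property and (\ref{annih}). They pass to the limit because the integrands are continuous on $\Sigma\times\mathbb B^{\mathbb Q_+}$.

By (\ref{lim1}), $\hat M$ is a martingale indexed by $\mathbb Q_+$. We apply Doob's regularization theorem \citep[Ch.~II, \S2]{RY}: almost surely $\hat M$ has a right limit $M(t)$ at every real $t\ge0$, these limits form a right-continuous martingale for the completed filtration $\cF_t=\bigcap_{t'>t}\cG'_{t'}$, and $M(t)=\Ex[\hat M(t')|\cF_t]$ for rational $t'>t$.

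The signal $\sigma$ is adapted to $(\cF_t)$. The process $p(t)=\Phi(0,t)^TM(t)$ stays in $\mathbb B$, and $|\Ex p(0)|=|\Ex\hat p(0)|\ge1/C$. Conditioning on $\cF_s$ inside the integral turns (\ref{lim2}) into $\Ex[h\int_{s_1}^{s_2}B_{\sigma(s)}^Tp(s)ds]=0$. Lemma~\ref{lem:test} now gives (\ref{unpred}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Lemmas~\ref{lem:sched} and \ref{lem:limit} show that (iii) implies (ii), and (ii) clearly implies (i). Suppose that (i) holds and that $p$ is an unpredictable costate. Choose $x$ such that the event $G=\{x^Tp(0)>0\}\in\cF_0$ has positive probability. Run the stabilizing controller from $X(0)=x$, with zero input history, along the random signal. Then
\begin{align*}
p(T)^TX(T)&=M(T)^Tx\\
&\quad+\int_D^TM(T)^T\Phi(0,s)B_{\sigma(s)}U(s-D)ds.
\end{align*}
Multiply by $\mathbf 1_G$ and take expectations. Fubini's theorem applies because $M(T)$ is bounded and (\ref{stab}) bounds $\int_0^T|U|$. By conditioning on $\cF_s$, the integrand has expectation $\Ex[\mathbf 1_G\,p(s)^TB_{\sigma(s)}U(s-D)]$. This is zero by (\ref{unpred}), since $\mathbf 1_GU(s-D)$ is $\cF_{s-D}$-measurable. Therefore
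\[
\Ex[\mathbf 1_G\,p(T)^TX(T)]=\Ex[\mathbf 1_G\,p(0)^Tx]>0,\quad T\ge D.
\]
As $p$ is bounded, $\Ex|X(T)|$ does not tend to zero. This contradicts (\ref{stab}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pi}}

\begin{lemma}\label{lem:lyap}(Stability under the windowed predictor.)
Let $B_i=B$ and $|A_i-\bar A-aI|<r$ for all $i$, with $\bar A$ skew-symmetric. Suppose that the solution of
\begin{equation}\label{window}
\varphi''=(a^2-r^2)\varphi,\quad\varphi(0)=1,\quad\varphi'(0)=-a,
\end{equation}
is positive on $[0,D]$. Put $g=\varphi'/\varphi$ and $F=\bar A+\varphi(D)B\bar K-g(D)I$. If some $S=S^T>0$ satisfies
\begin{equation}\label{ric}
SF+F^TS+S^2+r^2\varphi(D)^{-2}I<0,
\end{equation}
then (\ref{law}) achieves (\ref{stab}), with constants independent of $\tau_d$.
\end{lemma}
\begin{proof}
The closed loop is a linear Volterra system and has a unique solution. For $0\le s\le D$ define
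\begin{align*}
\zeta(s,t)&=X(t)+\int_0^s\varphi(\theta)e^{-\bar A\theta}BU(t-D+\theta)d\theta,\\
Y(s,t)&=r^2\int_0^s\varphi(\theta)^{-2}\zeta(\theta,t)d\theta,\\
W(t)&=(A_{\sigma(t)}-\bar A-aI)X(t).
\end{align*}
Then $P=e^{\bar AD}\zeta(D,\cdot)$. The function $\zeta$ has locally square integrable first derivatives, and differentiation along (\ref{plant}) gives, almost everywhere,
\[
\zeta_t=\bar A\zeta+aX+W+\zeta_s-\int_0^sg(\theta)\zeta_s(\theta,t)d\theta.
\]
By (\ref{window}), $\varphi'^2-(a^2-r^2)\varphi^2\equiv r^2$. Hence $g'=-r^2/\varphi^2$ and $g(0)=-a$. Integration by parts shows that the last integral equals $g\zeta+aX+Y$, so
\begin{equation}\label{target}
\zeta_t=\bar A\zeta+\zeta_s-g\zeta+W-Y.
\end{equation}
Put $Z(t)=W(t)-Y(D,t)$. The same computation at $s=D$ gives
\begin{equation}\label{Pdot}
\dot P=FP+e^{\bar AD}Z.
\end{equation}

Let $V_1=r^2\int_0^D\varphi^{-2}|\zeta|^2ds$. Since $\zeta^T\bar A\zeta=0$, equation (\ref{target}) yields
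\begin{align*}
\dot V_1&=\int_0^D\partial_s\big(r^2\varphi^{-2}|\zeta|^2-|W-Y|^2\big)ds\\
&=r^2\varphi(D)^{-2}|P|^2-r^2|X|^2+|W|^2-|Z|^2.
\end{align*}
The matrix $e^{\bar AD}$ is orthogonal, so (\ref{Pdot}) and Young's inequality give
\[
\tfrac{d}{dt}P^TSP\le P^T(SF+F^TS+S^2)P+|Z|^2.
\]
By (\ref{ric}) and the strict bound on the finitely many modes, the sum of the two derivatives is at most $-c(|X|^2+|P|^2)$ for some $c>0$. Choose $b>0$ with $b|\bar K|^2\le c$ and set
\[
V=V_1+P^TSP+b\int_{t-D}^te^{\theta-t}|U(\theta)|^2d\theta.
\]
Then $\dot V\le-c|X|^2-be^{-D}\int_{t-D}^t|U|^2d\theta$. The difference $\zeta(s,t)-X(t)$ is bounded by a constant times the $L^2$ norm of $U$ on $[t-D,t]$. Therefore $V$ lies between two positive multiples of $N^2$, and (\ref{stab}) follows.
\end{proof}

For the modes (\ref{osc}) we identify $\R^2$ with $\mathbb C$ and write $\Omega=\omega_1-\omega_0$ and $H=T_b/2=\pi/|\Omega|$. Then $\Phi(s,0)=\Phi(0,s)^T$ is multiplication by $e^{\jj\omega_0s}z(s)$, where
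\begin{equation}\label{phase}
z(s)=\exp\Big(\jj\Omega\int_0^s\mathbf 1\{\sigma(\theta)=1\}d\theta\Big).
\end{equation}

\begin{lemma}\label{lem:coins}(Two unpredictable switching laws.)
For the modes (\ref{osc}) and $D\ge D^*$, there is a random $\sigma\in\Sigma$ with $\Ex[z(t+D)|\cF_t]=0$ for all $t\ge0$, where $\cF_t$ is generated by $\sigma|_{[0,t]}$.
\end{lemma}
\begin{proof}
Let $\beta_0,\beta_1,\ldots$ be independent fair bits. If $\tau_d\le H$, put $\Lambda=H$ and $\sigma=\beta_k$ on $[k\Lambda,(k+1)\Lambda)$. If $\tau_d>H$, put $\Lambda=H+\tau_d$, start in mode $0$, and place the $k$th switch at $k\Lambda+\beta_kH$ for $k\ge1$. In both cases $\sigma\in\Sigma$ and $D^*=\Lambda+H$.

For $k\ge1$, the signal is constant on $I_k=[k\Lambda,k\Lambda+H)$. Flipping $\beta_k$ changes the mode on $I_k$ and nowhere else. Given $t$, take $k=\lfloor t/\Lambda\rfloor+1$, so that $I_k\subset(t,t+D)$. Flipping $\beta_k$ preserves the probability measure and $\sigma|_{[0,t]}$, and it multiplies $z(t+D)$ by $e^{\pm\jj\pi}=-1$.
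\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
For (a), let $\kappa=\nu\tan(\nu D/2)$, $a=-\kappa$, and $r=\sqrt{\nu^2+\kappa^2}$. The solution of (\ref{window}) is then (\ref{cos}). It is positive on $[0,D]$, with $\varphi(D)=1$ and $g(D)=-\kappa$. Because $A_i-\bar A$ is skew-symmetric,
\[
|A_i-\bar A+\kappa I|^2=|A_i-\bar A|^2+\kappa^2<r^2.
\]
With $S=rS_0/|S_0|$, the left side of (\ref{ric}) is at most $r(2\kappa+2r-1/|S_0|)I$. This is negative definite because
\[
\kappa+r=\nu\cot\frac{\pi-\nu D}{4}\le\frac{4\nu}{\pi-\nu D}<\frac1{2|S_0|}.
\]
Lemma~\ref{lem:lyap} proves (a).

For (b), choose a plane that is invariant under $\bar A$. On it $\bar A$ acts as $\bar\omega J$ for some $\bar\omega\in\R$. Extend $J$ by zero on the orthogonal complement and take the two modes $\bar A\pm(\pi/D)J$. On the plane they have the form (\ref{osc}), with $T_b=D=D^*$. Use the signal of Lemma~\ref{lem:coins} and let $M$ be a constant unit vector in the plane. This is an unpredictable costate, so Theorem~\ref{thm:test} proves (b).

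Finally, if $\operatorname{rank}B=q$, we can take $B\bar K=-kI$. Then $|S_0|=1/(2k)$ is as small as we wish.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:osc}}

For lossless modes the martingale in Definition~\ref{def} can be taken constant. In the next two lemmas the probability space is $\Sigma$ and $\cF_t=\bigcap_{t'>t}\cG_{t'}$.

\begin{lemma}\label{lem:lossless}(The test for lossless modes.)
Suppose that all $A_i$ are skew-symmetric and (\ref{plant}) is not stabilizable. Then there are a unit vector $x$ and a probability measure on $\Sigma$ such that $\Ex[B_{\sigma(s)}^T\Phi(s,0)x\,|\,\cF_t]=0$ whenever $s\ge t+D$.
\end{lemma}
\begin{proof}
For a unit vector $x$, consider the subspace of $C(\Sigma)$ formed by the functions
\[
f_U(\sigma)=\int_D^\infty(\Phi(s,0)x)^TB_{\sigma(s)}U(s-D,\sigma)ds,
\]
where $U\in\bigcup_T\cU_T$. Suppose that for some $x$ it contains no strictly positive function. Separating it from the open cone of such functions gives a probability measure with $\Ex f_U=0$ for all $U$. Lemma~\ref{lem:test} then proves the claim.

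Otherwise, for every unit $x$ there are $T$ and $U\in\cU_T$ with $\min_\Sigma f_U>0$. Since $\Phi$ is orthogonal,
\[
|X_T(x,-\eta U,\sigma)|^2=1-2\eta f_U(\sigma)+O(\eta^2)
\]
uniformly in $\sigma$. For small $\eta>0$, the input $-\eta U$ thus steers a neighborhood of $x$ into a ball of radius less than one, for every $\sigma$. Finitely many such neighborhoods cover the unit sphere. They admit a common horizon $T\ge D$, because the free motion preserves the norm. At each time $kT$, apply the input of the first neighborhood that contains $X(kT)/|X(kT)|$, scaled by $|X(kT)|$, and apply zero if $X(kT)=0$. As in Lemma~\ref{lem:sched}, this causal controller achieves (\ref{stab}), contrary to the hypothesis.
\end{proof}

\begin{lemma}\label{lem:dwell}(Predictability under a long dwell time.)
If $\tau_d>H$ and $D<2H+\tau_d$, no probability measure on $\Sigma$ satisfies
\begin{equation}\label{zzero}
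\Ex[z(s)|\cF_t]=0\quad\text{for all }t\ge0,\ s\ge t+D.
\end{equation}
\end{lemma}
\begin{proof}
Assume (\ref{zzero}). The right derivative of $z$ is $\jj\Omega\mathbf 1\{\sigma=1\}z$. Differentiating (\ref{zzero}) in $s$ gives
\begin{equation}\label{modewise}
\Ex[z(s)\mathbf 1\{\sigma(s)=i\}|\cF_t]=0,\quad s\ge t+D,
\end{equation}
for $i=1$, and hence also for $i=0$. A switch occurs with positive probability, since otherwise $z(D)$ would be $\cF_0$-measurable and of modulus one.

Fix $\eta\in(0,H)$ with $D+3\eta<2H+\tau_d$. There are a time $t_0$ and a mode $i_0$ such that the following event $G\in\cF_{t_0}$ has positive probability: the first switch lies in $(t_0-\eta,t_0]$ and leads to mode $i_0$. From now on we measure time from $t_0$. Let $\vartheta_1,\vartheta_2,\vartheta_3\in(0,\infty]$ be the next three switching instants. On $G$ we have $\vartheta_1>\tau_d-\eta$. Let $\ell(s)$ be the time in $[0,s]$ spent outside mode $i_0$.

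The ratio $z(s)/z(0)$ is a deterministic unit factor times $e^{\pm\jj\pi\ell(s)/H}$, with a sign that depends only on $i_0$ and $\Omega$. Unit vectors in an arc shorter than $\pi$ cannot average to zero. Thus (\ref{modewise}) implies the following rule.
\begin{itemize}
\item[(R)] Let $t\ge0$, $G'\in\cF_t$, and $s\ge t+D$. Suppose that, almost surely on $G'\cap\{\sigma(s)=i\}$, the value of $\ell(s)$ modulo $2H$ lies in a fixed interval of length less than $H$. Then $G'\cap\{\sigma(s)=i\}$ has probability zero.
\end{itemize}

\emph{Step 1: the next switch comes by time $D$.} On $G$ we have $\vartheta_3>3\tau_d-\eta>D$. On $G\cap\{\sigma(D)=i_0\}$, the number of switches in $(0,D]$ is therefore zero or two. In the first case $\ell(D)=0$. In the second,
\[
\tau_d\le\ell(D)=\vartheta_2-\vartheta_1\le D-\tau_d+\eta<2H.
\]
Modulo $2H$, both cases lie in $[\min\{\tau_d,2H\},2H]$. This interval is shorter than $H$ because $\tau_d>H$. By (R), $\sigma(D)\ne i_0$, and so $\vartheta_1\le D$, almost surely on $G$.

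\emph{Step 2: the switch after that comes late.} Let $\vartheta_*$ be the essential infimum of $\vartheta_1$ on $G$, and put $s_1=\vartheta_*+\tau_d+H-\eta$. Then
\[
D<2\tau_d+H-2\eta\le s_1<\vartheta_*+2\tau_d.
\]
Almost surely on $G$ we thus have $\vartheta_1\le s_1<\vartheta_3$, so $\sigma(s_1)=i_0$ exactly when $\vartheta_2\le s_1$. In that case $\ell(s_1)=\vartheta_2-\vartheta_1$ lies in $[\tau_d,\tau_d+H-\eta]$. By (R), $\vartheta_2>s_1$ almost surely on $G$.

\emph{Step 3: an early switch makes the phase predictable.} The event $G'=G\cap\{\vartheta_1\le\vartheta_*+\eta\}$ has positive probability and belongs to $\cF_{\vartheta_*+\eta}$. Put $s_2=\vartheta_*+\eta+D$. Almost surely on $G'$, the mode equals $i_0$ on $[0,\vartheta_*)$ and differs from $i_0$ on $[\vartheta_*+\eta,s_1]$. The rest of $[0,s_2]$ has length
\[
\eta+\max\{0,s_2-s_1\}=\max\{\eta,\,D-\tau_d-H+3\eta\}<H.
\]
Hence $\ell(s_2)$ lies in a fixed interval shorter than $H$. Applying (R) to both modes shows that $G'$ has probability zero, a contradiction.
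\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
Part (a) follows from Lemma~\ref{lem:coins} and Theorem~\ref{thm:test}, with $M\equiv1\in\mathbb C$.

For (b) with $\tau_d\le H$, apply Theorem~\ref{thm:pi}(a) with $\bar A=(A_0+A_1)/2$, $\epsilon=\pi/T_b$, and $B\bar K=-kI$ for large $k$. For (b) with $\tau_d>H$, suppose that the system is not stabilizable. Since $B^T$ is injective, Lemma~\ref{lem:lossless} gives (\ref{zzero}), which Lemma~\ref{lem:dwell} excludes.

If (c) fails, there are nonstabilizable systems with $B^n\ne0$, $|\omega_0^n|\to\infty$, and a common $\Omega$. Let $\mu_n$ be the measures of Lemma~\ref{lem:lossless}. For $h\in\cH_t$ put $m_n(s)=\int hz(s)\,d\mu_n$. There are phases $\alpha_n$ such that
\[
\operatorname{Re}\big(e^{\jj(\omega_0^ns+\alpha_n)}m_n(s)\big)=0,\quad s\ge t+D.
\]
The function $m_n$ has Lipschitz constant $|\Omega|\max|h|$. Using the last identity at $s$ and at $s+\pi/(2|\omega_0^n|)$, we obtain
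\[
|m_n(s)|\le\frac{\pi|\Omega|\max|h|}{2|\omega_0^n|},\quad s\ge t+D.
\]
Any weak limit point of $(\mu_n)$ therefore satisfies $\Ex[hz(s)]=0$, and hence (\ref{zzero}) by Lemma~\ref{lem:test}. Then $M\equiv1$ gives an unpredictable costate for $B=I$. This contradicts (b) and Theorem~\ref{thm:test}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}

\begin{proof}
As long as the solution of (\ref{window}) is positive, $y=-\varphi'/\varphi-a$ satisfies $y'=y^2+2ay+r^2$ and $y(0)=0$. Thus $D_{a,r}$ is the first zero of $\varphi$. It is continuous and decreasing in $r$, and it tends to infinity as $r$ decreases to $\max\{0,-a\}$.

If $D<D_{a,r}$, increase $r$ slightly, keeping this inequality. With $S=I$ and $\bar K=-kI$, condition (\ref{ric}) holds for large $k$, and Lemma~\ref{lem:lyap} applies.

If $D>D_{a,r}$, choose $r_1<r$ with $D_{a,r_1}=D$ and let $\varphi$ solve (\ref{window}) with $r_1$ in place of $r$. The function $\varphi(\varphi'+a\varphi)$ vanishes at $0$ and at $D$. Integrating its derivative gives
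\begin{equation}\label{energy}
\int_0^D(\varphi'+a\varphi)^2ds=r_1^2\int_0^D\varphi^2ds.
\end{equation}
Let $\delta=D/q$, let $\beta_k$, $k>-q$, be independent fair signs, and let $\cF_t$ be generated by the $\beta_k$ with $k\delta\le t$. Index the coordinate vectors $e_n$ of $\R^q$ modulo $q$. For $k\ge0$ put
\begin{align*}
u_k&=\sum_{n=0}^{q-1}\beta_{k-n}\,\varphi(n\delta)\,e_{k-n},\\
v_k&=\sum_{n=0}^{q-1}\beta_{k-n}\,\varphi((n+1)\delta)\,e_{k-n},\\
R_k&=(e^{a\delta}v_k-u_k)u_k^T/|u_k|^2.
\end{align*}
The norm $|R_k|=|e^{a\delta}v_k-u_k|/|u_k|$ depends neither on $k$ nor on the signs. By (\ref{energy}) and convergence of Riemann sums, $|R_k|/\delta\to r_1$ as $q\to\infty$.

On $[k\delta,(k+1)\delta)$ use the mode and the costate
\begin{align*}
A^{(k)}&=aI-\delta^{-1}\log(I+R_k^T),\\
p(t)&=\exp\big(-(t-k\delta)A^{(k)T}\big)u_k,
\end{align*}
where the logarithm is given by its power series. Only finitely many matrices $A^{(k)}$ occur. For large $q$ they satisfy $|A^{(k)}-aI|\le-\delta^{-1}\ln(1-|R_k|)\le r$.

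The process $p$ is bounded, and $p(0)\ne0$. At time $(k+1)\delta$ its left limit is $e^{-a\delta}(I+R_k)u_k=v_k$. Since $\varphi(0)=1$ and $\varphi(D)=0$, it then jumps by $u_{k+1}-v_k=\beta_{k+1}e_{k+1}$. This jump has mean zero and is independent of the past, so $\Phi(t,0)^Tp(t)$ is a martingale. Finally, if $s\ge D$ lies in $[k\delta,(k+1)\delta)$, then $p(s)$ is an odd function of $(\beta_{k-q+1},\ldots,\beta_k)$, because $u_k$ is odd and $R_k$ is even. These signs are independent of $\cF_{s-D}$, since $(k-q+1)\delta>s-D$. Thus (\ref{unpred}) holds, and Theorem~\ref{thm:test} completes the proof.
\end{proof}

\section{Examples}\label{sec4}

Consider first (\ref{osc}) with $\omega_0=100$, $\omega_1=101$, and the single input $B=[0\ \ 1]^T$. Take $\bar A=\bar\omega J$ and $\bar K=-\bar\omega B^T$ with $\bar\omega=100.5$. Then $\epsilon=1/2$ and
\[
S_0=\frac1{2\bar\omega}\begin{bmatrix}3&-1\\-1&2\end{bmatrix},\qquad8|S_0|<0.145.
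\]
By Theorem~\ref{thm:pi}, the law (\ref{law}), (\ref{cos}) stabilizes the plant for any given $D\le6.13$ and every dwell time. By Theorem~\ref{thm:osc}, no causal controller does so when $D\ge2\pi\approx6.28$ and $\tau_d\le\pi$. With $B=I$, the delay margin is $2\pi$ at $\tau_d=3.1$ and $2\pi+3.2\approx9.48$ at $\tau_d=3.2$.

The window matters. Take $B=I$, $\bar A=\bar\omega J$, $\bar K=-kI$ with any $k>0$, and $\varphi\equiv1$. Let the plant stay in the mode $(\bar\omega+\delta)J$. In the frame rotating with $\bar A$, the characteristic equation is
\[
\lambda=\jj\delta\Big(1-\frac{ke^{-\lambda D}}{\lambda+k}\Big).
\]
Choose $\omega>0$ with $\omega D+\alpha=\pi$, where $\alpha=\arctan(\omega/k)$. Then $\lambda=\jj\omega$ is a root when
\[
\delta D=\frac{\pi-\alpha}{1+\cos\alpha}<\frac\pi2.
\]
With a scalar gain, the average predictor therefore covers less than half of the radius $\pi/D$ that the windowed predictor covers.

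Moving the modes apart can restore stabilizability. For (\ref{osc}) with $B=I$, $D=5$, and $\tau_d=2$, formula (\ref{margin}) shows that the plant is stabilizable exactly when $T_b>5$ or $3<T_b<4$. As $|\omega_1-\omega_0|$ grows, stabilizability is lost, regained, and lost again. Hence no upper bound on the distance between the modes can be both necessary and sufficient.

Finally, consider an unstable plant with a switched input gain,
\[
\dot X(t)=aX(t)+b_{\sigma(t)}U(t-D),
\]
where $a>0$, $0<b_0<b_1$, and $\tau_d\le D$. We claim that it is stabilizable if and only if
\begin{equation}\label{gain}
e^{aD}<\gamma,\qquad\gamma=\frac{b_1+b_0}{b_1-b_0}.
\end{equation}
At each time $kD$, $k\ge0$, independently select mode $0$ with probability $b_1/(b_0+b_1)$ and mode $1$ otherwise. Starting from the value one, multiply $M$ by $\gamma$ in the first case and by $-\gamma$ in the second. The multiplier has mean one, and its product with $b_\sigma$ has mean zero. Thus $M$ is a martingale and $p(t)=e^{-at}M(t)$ satisfies (\ref{unpred}). If (\ref{gain}) fails, $p$ is bounded, and Theorem~\ref{thm:test} rules out stabilization.

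If (\ref{gain}) holds, use the average predictor $P$ of \cite{KBB}, with $\bar b=(b_0+b_1)/2$ and $\bar bU=-kP$. For $t\ge D$,
\[
\dot P(t)=-(k-a)P(t)\pm k\gamma^{-1}e^{aD}P(t-D).
\]
For large $k$, the damping $k-a$ exceeds the delayed gain $k\gamma^{-1}e^{aD}$. By the inequality of \cite{Halanay}, $P$ then decays exponentially, and so do $U$ and $X$. For this plant the unwindowed average predictor already attains the exact margin.

\section{Conclusions and Discussion}\label{sec5}

A switched linear system with input delay can be stabilized precisely when no random switching signal makes a bounded costate unpredictable over the delay horizon. This test turns the limits of delay compensation into questions about random signals alone. We answered them exactly for fully actuated lossless modes in a ball when $\tau_d\le D/2$, for the fully actuated two-frequency oscillator at every dwell time, and, in a dimension-independent sense, for the class in Theorem~\ref{thm:ball}.

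Some questions remain open. Our single-input results for lossless modes are exact only in the limit of long delay or high frequency. For $T_b\le D<T_b+\tau_d$ with $\tau_d>T_b/2$, we prove that a scheduled law stabilizes the fully actuated oscillator, but we have no closed form for it. The converse in Theorem~\ref{thm:ball} needs a large dimension, and it leaves open the exact margin of the scalar plant $\dot X=a_\sigma X+U(t-D)$.

\begin{thebibliography}{99}

\bibitem[{Alves Lima et~al.(2026)}]{ADG}
Alves Lima, T., Della Rossa, M., and Girard, A. (2026). Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709.

\bibitem[{Blanchini et~al.(2007)}]{BMS}
Blanchini, F., Miani, S., and Savorgnan, C. (2007). Stability results for linear parameter varying and switching systems. \emph{Automatica}, 43(10).

\bibitem[{Dubins(1957)}]{Dubins}
Dubins, L.E. (1957). A discrete evasion game. In \emph{Contributions to the Theory of Games III}. Princeton University Press.

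\bibitem[{Halanay(1966)}]{Halanay}
Halanay, A. (1966). \emph{Differential Equations: Stability, Oscillations, Time Lags}. Academic Press.

\bibitem[{Hautus(1970)}]{Hautus}
Hautus, M.L.J. (1970). Stabilization, controllability and observability of linear autonomous systems. \emph{Indagationes Mathematicae (Proceedings)}, 73.

\bibitem[{Hu et~al.(2017)}]{HSL}
Hu, J., Shen, J., and Lee, D. (2017). Resilient stabilization of switched linear control systems against adversarial switching. \emph{IEEE Transactions on Automatic Control}, 62(8).

\bibitem[{Insperger(2006)}]{Insperger}
Insperger, T. (2006). Act-and-wait concept for continuous-time control systems with feedback delay. \emph{IEEE Transactions on Control Systems Technology}, 14(5).

\bibitem[{Jurdjevic and Quinn(1978)}]{JQ}
Jurdjevic, V. and Quinn, J.P. (1978). Controllability and stability. \emph{Journal of Differential Equations}, 28(3).

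\bibitem[{Kabanov and Stricker(2006)}]{KS}
Kabanov, Y. and Stricker, C. (2006). The Dalang--Morton--Willinger theorem under delayed and restricted information. In \emph{S\'eminaire de Probabilit\'es XXXIX}. Springer.

\bibitem[{Katsanikakis and Bekiaris-Liberis(2025a)}]{KB1}
Katsanikakis, A. and Bekiaris-Liberis, N. (2025a). Input delay compensation for a class of switched linear systems via averaging exact predictor feedbacks. arXiv:2503.08446.

\bibitem[{Katsanikakis and Bekiaris-Liberis(2025b)}]{KB2}
Katsanikakis, A. and Bekiaris-Liberis, N. (2025b). Stabilization of linear switched systems with long constant input delay via average or averaging predictor feedbacks. arXiv:2506.03908.

\bibitem[{Katsanikakis et~al.(2024)}]{KBB}
Katsanikakis, A., Bekiaris-Liberis, N., and Bresch-Pietri, D. (2024). Average predictor-feedback control design for switched linear systems. arXiv:2410.22044.

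\bibitem[{Katsanikakis et~al.(2026)}]{KBB2}
Katsanikakis, A., Bekiaris-Liberis, N., and Bresch-Pietri, D. (2026). Predictor-feedback stabilization of linear switched systems with state-dependent switching and input delay. arXiv:2603.20027.

\bibitem[{Lee and Khargonekar(2009)}]{LK}
Lee, J.W. and Khargonekar, P.P. (2009). Detectability and stabilizability of discrete-time switched linear systems. \emph{IEEE Transactions on Automatic Control}, 54(3).

\bibitem[{Meinsma and Zwart(2000)}]{MZ}
Meinsma, G. and Zwart, H. (2000). On $H^\infty$ control for dead-time systems. \emph{IEEE Transactions on Automatic Control}, 45(2).

\bibitem[{Revuz and Yor(1999)}]{RY}
Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}. Springer, third edition.

\bibitem[{Rockafellar and Wets(1976)}]{RW}
Rockafellar, R.T. and Wets, R.J.-B. (1976). Nonanticipativity and $L^1$-martingales in stochastic optimization problems. \emph{Mathematical Programming Study}, 6.

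\bibitem[{Tadmor(2000)}]{Tadmor}
Tadmor, G. (2000). The standard $H^\infty$ problem in systems with a single input delay. \emph{IEEE Transactions on Automatic Control}, 45(3).

\end{thebibliography}

\end{document}
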